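# One Measurement Matters: Large Learning Rates Can Make Alternating Scaled Gradient Descent Super-Polynomially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating scaled gradient descent (AltScaledGD) is a preconditioned method for low-rank problems. For the factorization of a rank-$d$ matrix, Jia et al. [2023] report that it needs only logarithmically many iterations from a Gaussian start, whatever the condition number $\kappa$, and that it gets faster as the learning rate $\eta$ grows to 1. They propose to extend this to matrix sensing through the restricted isometry property (RIP).

We show that no such extension follows from RIP alone, even when the RIP constant is an arbitrary inverse power of $d$. Our example adds one measurement to the factorization loss of an $n\times n$ matrix with $\kappa=d^{\Theta(d)}$ and $n$ super-polynomial in $d$. For Gaussian initialization of variance at most $1/n$, in exact arithmetic, we determine the number of iterations up to a factor $1+o(1)$. Every fixed $\eta\in(0,1)$ needs $e^{\Theta(d/\ln d)}\ln n$ iterations to resolve the smallest singular value. When $\ln n$ is a large enough power of $d$, the small rate $\eta=1/d$ needs only $\Theta(d\ln n/\ln d)$ iterations on the same example.

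## 1 Introduction

Matrix sensing asks for a matrix $M\in\mathbb R^{n\times n}$ of rank $d$, given linear measurements $\mathcal A(M)$. In factored form the problem is

$$\min_{U,V\in\mathbb R^{n\times d}} f(U,V):=\tfrac12\|\mathcal A(UV^\top-M)\|^2. \tag{1}$$

The RIP constant $\delta_r$ is the least $\delta$ such that $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ for all $Z$ of rank at most $r$ [Recht et al., 2010]. An exact isometry gives low-rank matrix factorization.

For factorization, Jia et al. [2023, Theorems 3 and 4] state that randomly initialized AltScaledGD converges for every $0<\eta\le1$. Their iteration count is logarithmic in the rank and the accuracy and does not involve $\kappa$. Their final rate is $1-\eta$, which favors large learning rates. They name sensing under RIP as the next step.

There are reasons to expect this step to work. When the RIP constant is below an absolute threshold, standard factored formulations have no spurious local minima [Bhojanapalli et al., 2016; Ge et al., 2017]. Projected gradient descent then converges at a rate that does not involve $\kappa$ [Jain et al., 2010]. So we ask: *does AltScaledGD with a large learning rate stay fast when the loss is only close to the factorization loss?*

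In the worst case it does not. Our results concern one explicit ill-conditioned instance in high dimension, with Gaussian initialization of variance at most $1/n$.

1. We give an asymptotically exact formula for the number of iterations, for constant learning rates ranging from below $1/d$ to nearly 1 (Theorem 1). The proof follows the iterates through an **initial phase** and then through $d$ pairs of a **saddle phase** and a **transition phase**.

2. For each fixed $\eta\in(0,1)$, no bound polynomial in $n$, $d$, $\ln\kappa$ and $\ln(1/\varepsilon)$ holds, where $\varepsilon$ is the accuracy. This remains so when $\delta_{4d}$ is any inverse power of $d$ (Corollary 1).

3. On this instance the learning rate causes the slowdown. Within our range of rates, and with $\ln n$ a suitable power of $d$, the count is polynomial in $d$ exactly when $\eta=O(\ln^2d/d)$ (Corollary 2).

Section 2 reviews earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

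## 2 Related work

### 2.1 Alternating scaled gradient descent

AltScaledGD is the iteration

$$\begin{cases}U_{k+1}=U_k-\eta\,\nabla_Uf(U_k,V_k)\,(V_k^\top V_k)^{-1},\\ V_{k+1}=V_k-\eta\,\nabla_Vf(U_{k+1},V_k)\,(U_{k+1}^\top U_{k+1})^{-1}.\end{cases} \tag{2}$$

Tanner and Wei [2016] studied it with line search. Its simultaneous version is called ScaledGD.

The closest guarantees for sensing use more than a RIP constant that is small in terms of $d$. Tong et al. [2021] analyze ScaledGD from a spectral start with $\delta_{2d}\lesssim1/(\kappa\sqrt d)$. Li and Huang [2026] use $O(nd\kappa^2)$ Gaussian measurements. Xu et al. [2023] allow a small random start for a damped symmetric version, with a RIP constant polynomially small in $\kappa$. Lee and Stöger [2022] treat randomly initialized alternating least squares for rank one and Gaussian measurements.

Jain et al. [2013] do obtain a guarantee under the $\kappa$-free condition $\delta_{2d}<1/(3200d^2)$, by raising the rank in stages. Our instance can be chosen to satisfy that condition.

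### 2.2 Lower bounds and chains of saddles

The closest lower bound is due to Du et al. [2017]. They construct a piecewise-defined function on which gradient descent visits a chain of saddles, with waiting times that grow geometrically. We take this idea from them. It appears earlier in the study of heteroclinic cycles [May and Leonard, 1975]. Learning one singular direction at a time is also a known behavior of gradient descent from small initialization [Li et al., 2021].

Zhang et al. [2018] construct sensing problems with spurious local minima, at RIP constant $1/2$.

Our example is a least-squares problem whose RIP constant tends to zero. The method is preconditioned, the upper and lower bounds match, and a smaller learning rate removes the slowdown. We know of no earlier super-polynomial lower bound for (2) with $\eta<1$. Our proofs use no theorem of Jia et al. [2023].

## 3 Main results

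### 3.1 The number of iterations of AltScaledGD

For a small $\theta>0$, put $m_i=\theta^{2(i-1)}$ and

$$M=\operatorname{diag}(m_1,\dots,m_d,0,\dots,0),\qquad S=\operatorname{diag}\big(\tfrac14I_d,\ I_{n-d}\big).$$

We observe every entry and one weighted trace, so that $\mathcal A(Z)=(\operatorname{vec}Z,\sqrt\theta\langle S,Z\rangle)$. The loss is

$$f(U,V)=\tfrac12\|UV^\top-M\|_F^2+\tfrac\theta2\langle S,UV^\top-M\rangle^2. \tag{3}$$

If $Z$ has rank at most $r$, then $|\langle S,Z\rangle|\le\sqrt r\|Z\|_F$. Hence $\delta_r\le r\theta$.

Write $\beta=1-\eta$. For $\mu\ge0$, let $\lambda(\mu)$ be the positive root of $\lambda^2=\eta\mu\lambda+\beta$. Define

$$\ell=-\ln\lambda(1/4),\qquad \Lambda=\ln(4\eta/\theta).$$

We show in Section 4.1 that $3\eta/8\le\ell\le\eta\ln4$. Let $T$ be the first $k$ with $\|U_kV_k^\top-M\|_F\le m_d/2$.

**Theorem 1** (Iteration count). *There are absolute constants $\theta_0,C>0$ with the following property. Suppose that $d\ge2$ and*

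$$\theta\le\min\{\theta_0,d^{-3}\},\qquad \sqrt\theta\le\eta\le\frac1{1+\theta d},\qquad \ln n\ge\Big\lceil\frac{\ln(1/\theta)}\eta\Big\rceil^{12}.$$

*Let $U_0,V_0$ have independent centered Gaussian entries of variance $\sigma\in(0,1/n]$. With probability at least $1-C\theta^{1/3}$, iteration (2) on the loss (3) is well defined, $U_kV_k^\top\to M$, and*

$$\Big|\frac T{T_*}-1\Big|\le\frac C{\ln(1/\theta)},\qquad\text{where}\quad T_*=\frac{\ln n}{4\ell}\Big[\Big(1+\frac\ell\Lambda\Big)^d-1\Big]. \tag{4}$$

### 3.2 Large and small learning rates

Fix $a\ge3$ and take $\theta=d^{-a}$. Then $\delta_{4d}\le4d^{1-a}$, and both $\ln\kappa$ and $\ln(2/m_d)$ are $\Theta(d\ln d)$. The next two statements use the initialization of Theorem 1 and hold with probability $1-o(1)$ as $d\to\infty$. Their constants may depend on $a$.

**Corollary 1** (Fixed learning rate). *Fix $\eta\in(0,1)$ and let $n=\lceil\exp(\ln^{13}d)\rceil$. Then*

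$$T=\exp\Big((1+o(1))\frac{\ell\,d}{a\ln d}\Big).$$

*At accuracy $\varepsilon=m_d/2$, this exceeds every polynomial in $n$, $d$, $\ln\kappa$ and $\ln(1/\varepsilon)$.*

**Corollary 2** (Threshold for the learning rate). *Let $n=\lceil\exp(d^{7a})\rceil$, and let $\eta=\eta(d)\in[\sqrt\theta,\,1/(1+\theta d)]$.*

*(i) If $\eta=1/d$, then $T=\Theta(d\ln n/\ln d)$. No rate in the range is faster by more than a constant factor.*

*(ii) $T$ is bounded by a polynomial in $d$ if and only if $\eta=O(\ln^2d/d)$.*

*Proof of the corollaries.* The hypotheses of Theorem 1 hold for large $d$. For fixed $\eta$ we have $\Lambda=a\ln d+O(1)$, which gives Corollary 1.

Over the whole range, $\Lambda=\Theta(\ln d)$ and $\ell=\Theta(\eta)$. Bernoulli's inequality gives $T_*\ge d\ln n/(4\Lambda)$. This is an asymptotic equality when $\ell d/\Lambda\to0$, which proves (i). Finally, $\ln T_*=\Theta(\eta d/\ln d)+O(\ln d)$, which proves (ii). ∎

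### 3.3 Why does a large learning rate hurt?

This subsection gives intuition only. The negative gradient of (3) with respect to $X=UV^\top$ is

$$R(X)=D(X)-X,\qquad D(X)=M+g(X)S,\qquad g(X)=\theta\langle S,M-X\rangle.$$

So the method factorizes a moving diagonal target $D$. We call $\operatorname{span}(e_{d+1},\dots,e_n)$ the *null space*.

Suppose directions $1,\dots,j-1$ have been learned and direction $j$ has not. Then $g\approx\theta m_j/4$. The target equals $g$ on the null space and about $g/4$ on each later signal direction. The unused columns of the factors therefore settle in the null space and move away from the later signals.

In each update of a factor, the logarithm of the alignment with direction $j$ gains about $\Lambda$, while that of every later direction loses about $\ell$. Each wait is thus $1+\ell/\Lambda$ times as long as the one before. The loss $\ell$ is linear in $\eta$, but the gain $\Lambda$ is only logarithmic in $\eta$.

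Overshooting plays no role. The exact line-search step is always at least $1/(1+\theta d)$, so every rate in Theorem 1 decreases the loss monotonically.

## 4 Theoretical analysis

### 4.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the operator norm. Throughout, $\theta_0$ is sufficiently small. Put

$$b=\lceil\eta^{-1}\ln(1/\theta)\rceil,\qquad \alpha=e^{-b^2},\qquad \rho=e^{-b^9}.$$

Constants in $O(\cdot)$ are absolute. The symbol $O^*(x)$ denotes a quantity of norm at most $\theta^{-C}x$, with $C$ absolute. A positive number is *moderate* if it lies in $[\theta^C,\theta^{-C}]$ for such a $C$.

The numbers $d$, $\eta$ and $\beta\ge\eta\theta d$ are moderate. Moderate numbers are $e^{O(b)}$, so any fixed positive power of $\alpha$ absorbs them. We also use repeatedly that $\eta b\ge\ln(1/\theta)$ is large.

**Half-steps.** List the factors as $(W_{-1},W_0,W_1,W_2,\dots)=(U_0,V_0,U_1,V_1,\dots)$ and put $X_t=W_{t-1}W_t^\top$. Then $X_{2k}=U_kV_k^\top$. From now on a *step* means one increment of $t$. Since $M$ and $S$ are symmetric, (2) reads

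$$W_{t+1}=\beta W_{t-1}+\eta D(X_t)W_t(W_t^\top W_t)^{-1}. \tag{5}$$

Let $P(X)=X^+X$ be the projector onto the row space of $X$. While $X_t$ has rank $d$,

$$X_{t+1}=\Phi(X_t),\qquad \Phi(X)^\top=X+\eta R(X)P(X)=\beta X+\eta D(X)P(X).$$

The rank never exceeds $d$. Below, each iterate is compared with a rank-$d$ matrix, at a distance smaller than the $d$-th singular value of that matrix. This also shows that the iteration is well defined.

Substitution gives two identities. First, with $P=P(X)$,

$$g(\Phi(X))=\big(\beta-\eta\theta\langle S^2,P\rangle\big)g(X)+\frac{\eta\theta}4\sum_{i\le d}m_i(1-P_{ii}). \tag{6}$$

The coefficient of $g(X)$ lies in $[0,\beta]$, because $0\le\langle S^2,P\rangle\le d$.

Second, the pair $y_i(X)=(Xe_i,X^\top e_i)$ satisfies $y_i(\Phi(X))=A_i(X)y_i(X)$, where

$$A_i(X)(p,q)=\big(\beta q+\eta D(X)_{ii}X^+p,\ \ p+\eta R(X)X^+p\big). \tag{7}$$

**A two-term recurrence.** We have $\lambda(1)=1$ and $\lambda'(\mu)=\eta\lambda/(2\lambda-\eta\mu)\in[\eta/2,\eta]$. This gives the stated bounds on $\ell$ and shows that $\lambda(\mu)$ lies between $1$ and $\mu$. Define

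$$\|(p,q)\|_{(\mu)}=\max\{\|p\|,\lambda(\mu)\|q\|\},\qquad \Gamma(\mu)=\begin{pmatrix}\eta\mu&\beta\\1&0\end{pmatrix}.$$

**Lemma 1.** *Write $\lambda=\lambda(\mu)$.*

*(a) If $\|K\|_2\le\mu$, then the map $(p,q)\mapsto(\eta Kp+\beta q,\,p)$ has norm at most $\lambda$ for $\|\cdot\|_{(\mu)}$.*

*(b) In any operator norm, if $\|A\|\le\lambda$ and $\sum_t\|A_t-A\|\le\lambda\epsilon$ with $\epsilon\le1$, then $\|A_{k-1}\cdots A_0-A^k\|\le2\epsilon\lambda^k$.*

*(c) Let $1/4\le\mu\le5/\theta$, $k\ge b^3$ and $\sum_t\|\Gamma_t-\Gamma(\mu)\|=O^*(\alpha^2)$. Then*

$$\Gamma_{k-1}\cdots\Gamma_0(p,q)=\lambda^k\big[(\pi,\pi/\lambda)+O^*(\alpha^2\|(p,q)\|)\big],\qquad \pi=\frac{\lambda^2p+\beta\lambda q}{\lambda^2+\beta}.$$

*Proof.* Part (a) follows from $\eta\mu+\beta/\lambda=\lambda$. For (b), expand the product and use $e^\epsilon-1\le2\epsilon$.

For (c), the eigenvalues of $\Gamma(\mu)$ are $\lambda$ and $-\beta/\lambda$. The map $(p,q)\mapsto(\pi,\pi/\lambda)$ is the spectral projector for $\lambda$. Moreover $\beta/\lambda^2=1-\eta\mu/\lambda\le1-\eta/4$, and $(1-\eta/4)^{b^3}\le\alpha^2$. Now apply (a) and (b). ∎

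**The saddles.** Let $1\le j\le d+1$, and let $Q$ be the orthogonal projector onto a $(d-j+1)$-dimensional subspace of the null space. Put

$$P_*=\sum_{l<j}e_le_l^\top+Q,\qquad X_*=(M+\gamma_jS)P_*,\qquad \gamma_j=\frac{\frac\theta4\sum_{i=j}^dm_i}{1+\theta\big(\frac{j-1}{16}+d-j+1\big)}.$$

Then $g(X_*)=\gamma_j$ and $R_*:=R(X_*)=(M+\gamma_jS)P_*^\perp$, where $P_*^\perp=I-P_*$. Hence $\Phi(X_*)=X_*$. Let $\mathcal S_j$ be the compact set of these matrices as $Q$ varies. In particular $\mathcal S_{d+1}=\{M\}$.

For $j\le i\le d$, put $\mu_{ij}=\frac14+m_i/\gamma_j$ and $\lambda_{ij}=\lambda(\mu_{ij})$. Then $\mu_{jj}=\frac4\theta(1+O(\theta d))$, and $\mu_{ij}=\frac14+O(\theta)$ for $i>j$. Using $\eta\mu\le\lambda(\mu)\le\eta\mu+1/(\eta\mu)$ and the bounds on $\lambda'$, we get

$$\ln\lambda_{jj}=\Lambda(1+O(\theta d)),\qquad -\ln\lambda_{ij}=\ell(1+O(\theta))\quad(i>j). \tag{8}$$

Since $R_*X_*^+=0$, the map $A_i(X_*)$ has the form in Lemma 1(a) with $\mu=\mu_{ij}$. On pairs of vectors in the range of $Q$ it equals $\Gamma(\mu_{ij})$. On pairs orthogonal to that range, Lemma 1(a) applies with $\mu=1/8$.

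**Normalization.** The map $\Phi$ is homogeneous in $(X,M)$. During *stage $j$*, which leads from $\mathcal S_j$ to $\mathcal S_{j+1}$, we rescale so that $m_j=1$. After stage $d$ we keep $m_d=1$. In these units $\|R_*\|_2\le2$ and $\sigma_d(X_*)$ is moderate, on both $\mathcal S_j$ and $\mathcal S_{j+1}$. None of our estimates involves the largest singular value.

**Lemma 2** (Perturbation). *Let $X,Y$ have rank $d$, and put $Z=X-Y$.*

*(a) Suppose $0<\varsigma\le\min\{1,\sigma_d(Y)\}$, $\|Z\|\le\varsigma/2$, $\|R(Y)\|_2\le4$, $|g(Y)|\le1$ and $m_i\le1$. Then*

$$\|\Phi(X)-\Phi(Y)\|=O(\|Z\|/\varsigma),\quad \|A_i(Y)\|_2=O(1/\varsigma),\quad \|A_i(X)-A_i(Y)\|_2=O(\|Z\|/\varsigma^2).$$

*(b) If $X$ and $Y$ are within $r\le\alpha^{1/3}$ of $X_*\in\mathcal S_j$, then $\Phi(X)-\Phi(Y)=\mathcal LZ+O^*(r\|Z\|)$, where*

$$(\mathcal LZ)^\top=Z-\eta(Z+\theta\langle S,Z\rangle S)P_*+\eta R_*Z^\top X_*^+.$$

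*For $j\le d$ it follows that $\|\Phi(X)-\Phi(Y)\|\le(\lambda_{jj}+4)\|Z\|$.*

*Proof.* We have

$$\Phi(X)^\top-\Phi(Y)^\top=Z-\eta(Z+\theta\langle S,Z\rangle S)P(X)+\eta R(Y)\big(P(X)-P(Y)\big). \tag{9}$$

The middle term has norm at most $(1+2\theta d)\|Z\|$. Since the ranks agree,

$$\|P(X)-P(Y)\|=\sqrt2\,\|Y^+Z(I-P(X))\|\le\sqrt2\,\|Z\|/\sigma_d(Y).$$

This proves the first bound in (a). The other two follow from (7) and the inequality $\|X^+-Y^+\|_2\le2\|X^+\|_2\|Y^+\|_2\|Z\|_2$ for matrices of equal rank [Wedin, 1973].

For (b), let $\varsigma=\sigma_d(X_*)$. The matrix $I-P(X)$ is the lower right block of

$$\frac1{2\pi \mathrm i}\oint_{|\zeta|=\varsigma/2}\left(\zeta I-\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\right)^{-1}d\zeta.$$

This formula extends $P$ to the whole ball $\|X-X_*\|\le\varsigma/4$, on which the resolvent has norm at most $4/\varsigma$. The second derivative of the extension is therefore $O(\varsigma^{-2})$. Its first derivative at $X_*$ is $Z\mapsto X_*^+ZP_*^\perp+P_*^\perp Z^\top X_*^+$. Substituting in (9) gives the expansion. The last claim uses $\eta\|R_*\|_2\|X_*^+\|_2=\eta\mu_{jj}\le\lambda_{jj}$. ∎

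The following property will hold at the start of each stage.

**Definition.** For $j\le d$, a rank-$d$ matrix $X$ is *$j$-ready with levels $L_j,\dots,L_d$* if, in the units $m_j=1$, there are a saddle $X_*\in\mathcal S_j$ and unit vectors $\varphi_j,\dots,\varphi_d$ in the range of its projector $Q$ such that:

- $\|X-X_*\|\le\alpha$;
- $\|e^{L_i}y_i(X)-(\varphi_i,\varphi_i/\lambda_{ij})\|\le\alpha$ for $j\le i\le d$;
- the matrix $[\varphi_j,\dots,\varphi_d]$ has smallest singular value at least $\theta-j\sqrt\alpha$.

Note that $\theta-j\sqrt\alpha\ge\theta/2$.

### 4.2 The initial phase

**Lemma 3.** *With probability $1-O(\theta^{1/3})$, the matrix $X_{2b^3}$ is 1-ready with levels $\frac12\ln n+O(b^4)$, and $\|X_t-M\|\ge3/4$ for all $t\le2b^3$.*

*Proof.* Put $s=n\sigma\le1$. Replacing $(U_0,V_0)$ by $(\sqrt s\,U_0,V_0/\sqrt s)$ changes no $X_t$. After this change, $G=[W_{-1}/s,\ W_0]$ has independent entries of variance $1/n$.

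Let $G_1$ consist of the first $d$ rows of $G$ and $G_2$ of the others. Both $\mathbb E\|G_1\|^2$ and $\mathbb E\|G_2^\top G_2-I\|^2$ are $O(d^2/n)$. By Markov's inequality and the polar decomposition, with probability $1-O(d^2n^{-1/5})$ the matrix $G$ is within $n^{-2/5}$ of a matrix $[O_1,O_2]$ whose columns are orthonormal and lie in the null space.

*A reference orbit.* Start (5) from $\bar W_{-1}=sO_1$ and $\bar W_0=O_2$. Then $\bar W_t=w_{t,1}O_1+w_{t,2}O_2$, where $w_t\in\mathbb R^2$ is the deterministic sequence

$$w_{-1}=(s,0),\qquad w_0=(0,1),\qquad w_{t+1}=\beta w_{t-1}+\eta g_tw_t/\|w_t\|^2.$$

Here $g_t=g(\bar W_{t-1}\bar W_t^\top)$. We have $g_0=(1+\theta d)\gamma_1$, and (6) gives $g_t-\gamma_1=(\beta-\eta\theta d)^t(g_0-\gamma_1)$. Also

$$\langle w_t,w_{t+1}\rangle=\beta\langle w_{t-1},w_t\rangle+\eta g_t,\qquad |\det(w_{t-1},w_t)|=s\beta^t.$$

Put $x_t=\|w_{t-1}\|\|w_t\|$. These identities and the bound $x_{t+1}\le\beta x_t+\eta g_t$ have three consequences for $t\ge1$:

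- $\eta\gamma_1\le x_t\le1$;
- $x_t=\gamma_1+O(e^{-\eta t/2})$;
- the directions of $w_{t-1}$ and $w_t$ differ by $O^*(e^{-\eta t/2})$.

For $0\le t\le2b^3$, the first consequence gives $\big|\ln\|w_t\|\big|=O(b^4)$. So each step of (5) has Lipschitz constant $e^{O(b^4)}$ near the reference orbit. By induction,

$$\|W_t-\bar W_t\|\le n^{-2/5}e^{O(b^7)}\le n^{-1/3}. \tag{10}$$

The reference products have zero first column, so $\|X_t-M\|\ge3/4$. Put $J=\bar W_{2b^3}/\|w_{2b^3}\|$, which has orthonormal columns. Then $X_{2b^3}$ is within $\alpha$ of $\gamma_1JJ^\top\in\mathcal S_1$.

*The signal rows.* Fix $i\le d$ and put $z_t=W_t^\top e_i$. By (5),

$$z_{t+1}=\beta z_{t-1}+\eta D(X_t)_{ii}(W_t^\top W_t)^{-1}z_t.$$

Let $\bar z_t$ have the same two initial values, but replace the matrix coefficient by the scalar $\eta(m_i+g_t/4)/\|w_t\|^2$. Put $(p_t,q_t)=(\|w_{t-1}\|\bar z_t,\ \|w_t\|\bar z_{t-1})$. Since $y_i(X_t)=(W_{t-1}z_t,W_tz_{t-1})$, inequality (10) gives, at $t=2b^3$,

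$$y_i(X_t)=(Jp_t,Jq_t)+O^*(\alpha^2\|(p_t,q_t)\|)+O\big(n^{-1/4}\|(z_{-1},z_0)\|\big). \tag{11}$$

We have $p_1=\beta z_{-1}+\eta(m_i+g_0/4)z_0$ and $q_1=x_1z_0$. For $t\ge1$, the pair $(p_t,q_t)$ evolves by

$$\Gamma_t=\begin{pmatrix}\eta(m_i+g_t/4)/x_t&\beta\\x_{t+1}/x_t&0\end{pmatrix}.$$

The three nonzero entries are deterministic and moderate, and $\sum_{t\ge b^3}\|\Gamma_t-\Gamma(\mu_{i1})\|=O^*(\alpha^2)$. Apply Lemma 1(c) from time $b^3$ to time $2b^3$, and call the resulting vector $\pi_i$.

The vectors $p_{b^3}$, $q_{b^3}$ and $\pi_i$ are nonnegative deterministic combinations of the independent Gaussian vectors $z_{-1}$ and $z_0$. Hence $\pi_i\sim\mathcal N(0,\nu_i^2I_d)$ with $\ln\nu_i=-\frac12\ln n+O(b^4)$, and the entries of $p_{b^3}$ and $q_{b^3}$ have standard deviation $O^*(\nu_i)$. With probability $1-O(d\theta)$, for every $i$,

$$\|\pi_i\|\ge\theta\nu_i,\qquad \|(p_{b^3},q_{b^3})\|=O^*(\nu_i),\qquad \|(z_{-1},z_0)\|=O^*(n^{-1/2}).$$

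Lemma 1(c) and (11) now give the second readiness condition, with $\varphi_i=J\pi_i/\|\pi_i\|$ and $e^{-L_i}=\lambda_{i1}^{b^3}\|\pi_i\|$.

The vectors $\pi_i/\|\pi_i\|$ are independent and uniform on the unit sphere of $\mathbb R^d$. If the matrix they form has smallest singular value below $\theta$, then one of them is within $\theta\sqrt d$ of the span of the others. This has probability $O(d^2\theta)=O(\theta^{1/3})$. ∎

The rest of the proof is deterministic.

### 4.3 The saddle phase

We first show that all deviations from $\mathcal S_j$ contract, except those along the unstable directions. In this subsection $\lambda=\lambda_{jj}$, which is at least $\theta^{-1/2}$.

**Lemma 4** (Contraction). *Let $X$ have rank $d$ and satisfy $z:=\operatorname{dist}(X,\mathcal S_j)\le\sqrt\alpha$. Let $X_*$ be a nearest saddle, with projector $Q$, and put $c=QXe_j$. There is a nonnegative function $\Delta$ such that $\Delta(X)=O(z)$ and*

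$$\Delta(\Phi(X))\le(1-\eta/4)\Delta(X)+O^*(z^2), \tag{12}$$

$$X=X_*+ce_j^\top+e_jc^\top/\lambda+O(\Delta(X))+O^*(z^2). \tag{13}$$

*For $j=d+1$ the terms containing $c$ are absent.*

*Proof.* Fix a choice of nearest saddle for every matrix. For a matrix $Z$, put

$$F=P_*ZP_*,\qquad B=P_*^\perp ZP_*,\qquad C=P_*^\perp Z^\top P_*.$$

When $Z=X-X_*$, the remaining block is $P_*^\perp ZP_*^\perp=P_*^\perp ZP(X)P_*^\perp$. It has rank at most $d$ and norm $O^*(z^2)$. By Lemma 2(b), up to $O^*(z^2)$, the blocks of $\Phi(X)-X_*$ are

$$F'=\beta F^\top-\eta\theta\langle S,F\rangle SP_*,\qquad B'=C,\qquad C'=\beta B+\eta R_*CX_*^+.$$

The map $C\mapsto R_*CX_*^+$ is self-adjoint. Split $B$ and $C$ along three of its invariant subspaces.

- Type 0 consists of matrices whose columns lie in the null space, orthogonally to the range of $Q$, and whose rows lie in the range of $Q$. The eigenvalue is 1.
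- Type 1 consists of the matrices $e_jv^\top$ with $v$ in the range of $Q$. The eigenvalue is $\mu_{jj}$.
- Type 2 is the orthogonal complement of these. Its eigenvalues lie in $[0,1/2]$.

For $j=d+1$ only type 2 occurs. Define

$$|Z|_Q=\|F\|+\|B_0-C_0\|+\|B_1-C_1/\lambda\|+\|(C_2,B_2)\|_{(1/2)},\qquad \Delta(X)=|X-X_*|_Q.$$

The block recursion multiplies the four terms by at most $\beta+\eta\theta d$, $\beta$, $\beta/\lambda$ and $\lambda(1/2)$, respectively. Each factor is at most $1-\eta/4$.

It remains to change the base point. Let $\tilde X_*$, with projector $\tilde Q$, be the saddle nearest to $\Phi(X)$. Then $\tilde X_*-X_*=\gamma_j(\tilde Q-Q)$ is $O^*(z)$, and so is $\tilde Q-Q$. Replacing $|\cdot|_{\tilde Q}$ by $|\cdot|_Q$ in $\Delta(\Phi(X))$ therefore costs $O^*(z^2)$.

The matrix $\tilde Q-Q$ is symmetric and supported on the null space, and $Q(\tilde Q-Q)Q=-Q(\tilde Q-Q)^2Q$. Hence $|\tilde X_*-X_*|_Q=O^*(z^2)$. This proves (12).

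Finally, $X-X_*$ is orthogonal to the tangent space of $\mathcal S_j$ at $X_*$, which means $B_0+C_0=0$. Together with $C_1=e_jc^\top$, this gives (13). ∎

The iterates leave the saddle very close to an invariant family with a simple form. Given a saddle projector $Q$ and a unit vector $v$ in its range, put $Q'=Q-vv^\top$. Call $Y$ *split* if

$$Y=\sum_{l<j}x_le_le_l^\top+xQ'+uw^\top,$$

where $u$ and $w$ are combinations of $e_j$ and $v$ with positive coefficients, and

$$0\le x_l-m_l\le\theta,\qquad 0<x\le\theta,\qquad \|u\|\|w\|\le2,\qquad 0<g(Y)\le\theta.$$

Split matrices have rank $d$ and satisfy $\|R(Y)\|_2\le4$. With $g=g(Y)$ and $D=D(Y)$, the map $\Phi$ acts by

$$x_l\mapsto\beta x_l+\eta(m_l+g/4),\qquad x\mapsto\beta x+\eta g,\qquad (u,w)\mapsto\big(w,\ \beta u+\eta Dw/\|w\|^2\big). \tag{14}$$

The sum in (6) lies in $(0,2]$ for a split matrix. So (6) and (14) show that $\Phi(Y)$ is split, with the same $Q$ and $v$.

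Put $\cot(w)=\langle w,v\rangle/\langle w,e_j\rangle$ and $\cot(Y)=\max\{\cot(u),\cot(w)\}$.

**Lemma 5** (Waiting and leaving). *Restart the clock at a $j$-ready matrix $X_0$ with $L_j\ge b^{12}/3$. Put $H_t=e^{-L_j}\lambda^t$, and let $t_2$ be the last time with $H_t\le\alpha$. For $t\le t_2$ and $j\le i\le d$, we have $X_t=X_0+O^*(\alpha)$ and*

$$y_i(X_t)=e^{-L_i}\lambda_{ij}^t\big[(\varphi_i,\varphi_i/\lambda_{ij})+O^*(\alpha)\big]. \tag{15}$$

*Moreover, $X_{t_2}$ is within $\rho^{1/2}$ of a split matrix $Y_0$ with $\cot(Y_0)\le\alpha^{-2}$. The projector $Q$ and the vector $v$ of $Y_0$ are within $O^*(\alpha)$ of the initial projector and of $\varphi_j$, respectively.*

*Proof.* Write $z_t=\operatorname{dist}(X_t,\mathcal S_j)$, $\Delta_t=\Delta(X_t)$ and $\omega=1-\eta/5$.

*Staying near the saddles.* We claim that for $t\le t_2$,

$$z_t\le\sqrt\alpha,\qquad \|y_j(X_t)\|_{(\mu_{jj})}\le4H_t.$$

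At $t=0$ this holds with $2$ in place of $4$. Suppose it holds up to time $t$. At those times (13) gives $z_t=O(\Delta_t+H_t)$, so (12) gives $\Delta_{t+1}\le\omega\Delta_t+O^*(H_t^2)$. Therefore

$$\Delta_t=O(\alpha\omega^t)+O^*(H_t^2),\qquad z_t=O(\zeta_t),\quad\text{where }\zeta_t=\max\{\alpha\omega^t,H_t\}. \tag{16}$$

We have $\sum_{t\le t_2}\zeta_t=O^*(\alpha)$. By Lemmas 1(a) and 2(a), $A_j(X_t)$ has norm at most $\lambda+O^*(z_t)$ for $\|\cdot\|_{(\mu_{jj})}$. Multiplying these bounds proves the claim for $y_j$ at time $t+1$. Also $z_{t+1}=O^*(z_t)\le\sqrt\alpha$. This closes the induction.

*The signal rows.* Let $t_*$ minimize $\zeta_t$ over $0\le t\le t_2$, and let $\bar X$ be the saddle nearest to $X_{t_*}$. The sequence $\zeta_t$ decreases geometrically before $t_*$ and increases geometrically after it. Summing $\|X_{t+1}-X_t\|=O^*(\zeta_t)$ outward from $t_*$ gives $\|X_t-\bar X\|=O^*(\zeta_t)$.

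In particular $X_t=X_0+O^*(\alpha)$, and

$$\sum_{t\le t_2}\|A_i(X_t)-A_i(\bar X)\|_2=O^*(\alpha).$$

The pair $(\varphi_i,\varphi_i/\lambda_{ij})$ is within $O^*(\alpha)$ of an eigenvector of $A_i(\bar X)$ with eigenvalue $\lambda_{ij}$. Lemma 1(b) now gives (15).

*Leaving.* Let $t_1$ be the last time with $H_t\le\rho$. Since $\ln\lambda\le2b$, we have $t_1\ge b^{10}$ and hence $\omega^{t_1}\le\rho^2$. By (13) and (16),

$$X_{t_1}=X_*+\xi\,(ve_j^\top+e_jv^\top/\lambda)+O^*(\rho^2).$$

Here $X_*$ is the nearest saddle, $Q$ is its projector, and $\xi v=QX_{t_1}e_j$ with $\|v\|=1$ and $\xi>0$. By (15), $\xi\le2\rho$ and $v=\varphi_j+O^*(\alpha)$. So $X_{t_1}$ is within $O^*(\rho^2)$ of the split matrix

$$Y=X_*-\gamma_jvv^\top+\gamma_j\Big(v+\frac\xi{\lambda\gamma_j}e_j\Big)\Big(v+\frac\xi{\gamma_j}e_j\Big)^\top.$$

Put $Y_0=\Phi^{t_2-t_1}(Y)$. We have $\lambda+4\le\lambda^{5/4}$ and $\lambda^{t_2-t_1}\le1/\rho$. The true orbit stays within $O^*(\alpha)$ of $X_*$. By induction, Lemma 2(b) keeps the two orbits within $O^*(\rho^{2-5/4})\le\rho^{1/2}$ of each other up to time $t_2$.

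Finally, $H_{t_2}>\alpha/\lambda$. So (15) shows that both $v^\top Y_0e_j$ and $e_j^\top Y_0v$ are at least $\alpha/(2\lambda^2)$. Since $v^\top Y_0v\le2$, we get $\cot(Y_0)\le4\lambda^2/\alpha\le\alpha^{-2}$. ∎

### 4.4 The transition phase

Let $Y_t=\Phi^t(Y_0)$, with $Y_0$ from Lemma 5. Let $X_\infty\in\mathcal S_{j+1}$ be the saddle with projector $Q'$.

**Lemma 6** (The split orbit). *For all $t\ge0$, we have $\sigma_d(Y_t)\ge\alpha^5$. If $j<d$, then $g(Y_t)$ and the coefficient $x$ are moderate, uniformly in $t$. For $t\ge b^3$,*

$$\|Y_t-X_\infty\|\le\alpha^2e^{-\eta t/40}. \tag{17}$$

*Proof.* Let $w'=\beta u+\eta Dw/\|w\|^2$, and let hats denote unit vectors. Then

$$\cot(w')=(1-h)\cot(u)+h\,\frac g{D_{jj}}\cot(w),\qquad \frac h{1-h}=\frac{\eta D_{jj}}{\beta\|u\|\|w\|}\cdot\frac{\langle\hat w,e_j\rangle}{\langle\hat u,e_j\rangle}.$$

Here $D_{jj}\ge1$ and $g/D_{jj}\le1/2$. If $\cot(u)\le\cot(Y)/2$, then $\cot(w')\le\cot(Y)/2$. Otherwise $\cot(w)\le2\cot(u)$, so the last fraction is at least $1/2$ and $h\ge\eta/5$. In both cases $\cot(w')\le(1-\eta/10)\cot(Y)$. Two steps replace both vectors, so

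$$\cot(Y_t)\le\alpha^{-2}(1-\eta/10)^{\lfloor t/2\rfloor}.$$

The matrix $Y_0$ is within $O^*(\alpha)$ of $X_*$. So $g$, $\|u\|\|w\|$ and, for $j<d$, $x$ start at moderate values. Afterwards,

$$\|w\|\|w'\|\ge\langle w,w'\rangle\ge\eta\langle\hat w,e_j\rangle^2\ge\eta\alpha^4/2.$$

If $j<d$, the term $i=j+1$ in (6) gives $g(Y_t)\ge\eta\theta^3/4$ for $t\ge1$. Then $x$ stays moderate by (14). Also $x_l\ge1$. This proves the first two claims.

The difference $P(Y_t)-P(X_\infty)$ is supported on $\operatorname{span}(e_j,v)$ and has norm $O(\cot(Y_t))$. Put $\epsilon_t=|g(Y_t)-\gamma_{j+1}|$. By (6) and the definition of $\Phi$,

$$\epsilon_{t+1}\le\beta\epsilon_t+O(\cot(Y_t)),\qquad \|Y_{t+1}-X_\infty\|\le\beta\|Y_t-X_\infty\|+O\big(\sqrt d\,\epsilon_t+\cot(Y_t)\big).$$

Hence $\|Y_t-X_\infty\|=O^*(\alpha^{-2}e^{-\eta t/20})$, which implies (17). ∎

**Lemma 7** (One full stage). *In the setting of Lemma 5, put $\tau=t_2+b^6$. If $j=d$, then $\|X_\tau-M\|\le\alpha$. If $j<d$, then $\|X_t-M\|\ge\frac34m_{j+1}$ for all $t\le\tau$, and $X_\tau$ is $(j+1)$-ready with levels*

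$$L_i'=L_i-\tau\ln\lambda_{ij}+O(b^7)\qquad(i>j). \tag{18}$$

*Proof.* Put $N=b^6$. By Lemmas 2(a) and 6, one step increases the distance to the split orbit by a factor of at most $e^{O(b^2)}$. So

$$\|X_{t_2+t}-Y_t\|\le\rho^{1/2}e^{O(b^8)}\le\rho^{1/3}\qquad(0\le t\le N). \tag{19}$$

With (17), this gives $\|X_\tau-X_\infty\|\le2\alpha^2\le\alpha\theta^2$. That settles the case $j=d$ and gives the first readiness condition for $j<d$.

Assume now $j<d$. Column $j+1$ vanishes on $\mathcal S_j$ and on split matrices. So Lemma 5 and (19) give the lower bound on the error.

Fix $i>j$, and let $y$ be the bracket in (15) at time $t_2$. By (19) and Lemma 2(a), the product of the maps $A_i(X_{t_2+t})$ over $t<N$ differs from the product of the maps $A_i(Y_t)$ by at most $\rho^{1/3}e^{O(b^8)}\le\rho^{1/4}$. We apply the second product to $y$. It preserves the decomposition into the range of $Q'$ and its orthogonal complement.

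*The part in the range of $Q'$.* There $A_i(Y_t)$ acts as

$$\Gamma_t=\begin{pmatrix}\eta(m_i+g/4)/x&\beta\\\beta+\eta g/x&0\end{pmatrix},$$

whose three nonzero entries are moderate. Put $\psi_i=(I-\varphi_j\varphi_j^\top)\varphi_i$. Readiness gives $\theta/2\le\|\psi_i\|\le1$, and Lemma 5 gives $Q'\varphi_i=\psi_i+O^*(\alpha)$.

So both components of this part start as positive multiples of vectors $\psi_i+O^*(\alpha)$. Nonnegative combinations preserve that form with the same error bound. At time $b^3$, the logarithm of the norm of this part is $O(b^4)$ in absolute value.

By (17), Lemma 1(c) applies from time $b^3$ to time $N$, with $\mu=\mu_{i,j+1}$. Its vector $\pi$ is a combination of the two components with moderate positive coefficients, so there is no cancellation. At time $N$ this part therefore equals

$$h_i\big[(\varphi_i',\varphi_i'/\lambda_{i,j+1})+O^*(\alpha^2)\big],\qquad \ln h_i=N\ln\lambda_{i,j+1}+O(b^4).$$

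Here $\varphi_i'=\pi/\|\pi\|$ lies in the range of $Q'$ and equals $\psi_i/\|\psi_i\|+O^*(\alpha)$.

*The complementary part.* At time $b^3$ its norm is at most $e^{O(b^5)}$. By (17) and Lemma 1(a,b), at time $N$ its norm is at most $e^{O(b^5)}\lambda(1/8)^N$. The bounds on $\lambda'$ give

$$\lambda(1/8)\le(1-\eta/16)\lambda(1/4)\le(1-\eta/16)\lambda_{i,j+1}.$$

Since $\eta N\ge b^5\ln(1/\theta)$, the complementary part has norm at most $\alpha^2h_i$.

We also have $\rho^{1/4}\le\alpha^2h_i$, because $|\ln h_i|=O(b^7)$. The total relative error is thus $O^*(\alpha^2)\le\alpha$, which is the second readiness condition. Changing units from $m_j$ to $m_{j+1}$ shifts the levels by $O(b)$. This gives (18).

*Linear independence.* For any coefficients $(c_i)_{i>j}$,

$$\Big\|\sum_{i>j}c_i\psi_i\Big\|=\min_{c_j}\Big\|\sum_{i\ge j}c_i\varphi_i\Big\|.$$

So passing from $(\varphi_i)_{i\ge j}$ to $(\psi_i)_{i>j}$ does not decrease the smallest singular value. Normalizing does not decrease it either, since $\|\psi_i\|\le1$. Passing to $(\varphi_i')$ costs $O^*(\alpha)\le\sqrt\alpha$. This is the third condition. ∎

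### 4.5 The entire iteration process

*Proof of Theorem 1.* Work on the event of Lemma 3. Let $\tau_j$ be the length of stage $j$, and put

$$\chi=\ell/\Lambda\in[1/(6b),\,1],\qquad a_j=\tfrac12\ln n+\ell(\tau_1+\dots+\tau_j).$$

Suppose the first $j-1$ stages are complete. By Lemma 3, (8) and (18), stage $j$ starts with

$$L_j=(1+O(\theta))\,a_{j-1}+O(jb^7).$$

If $L_j\ge b^{12}/3$, then Lemmas 5 and 7 apply and give $\tau_j=L_j/\ln\lambda_{jj}+O(b^6)$. In that case

$$a_j=a_{j-1}(1+\chi+\chi\epsilon_j),\qquad \epsilon_j=O\big(\theta d+jb^7/a_{j-1}\big). \tag{20}$$

Assume inductively that $|\epsilon_l|\le1/2$ for all $l<j$. Then

$$a_{j-1}\ge a_0(1+\chi/2)^{j-1}\ge a_0\,j\chi/2. \tag{21}$$

Since $a_0\ge b^{12}/2$, we get $jb^7/a_{j-1}=O(b^{-4})$. Therefore $L_j\ge b^{12}/3$ and $|\epsilon_j|\le1/2$. So all $d$ stages take place, and (20) holds for each.

The first inequality in (21) also gives

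$$\sum_j\chi\,\frac{jb^7}{a_{j-1}}=O\Big(\frac{b^7}{\chi a_0}\Big)=O(b^{-4}).$$

Combine this with the termwise bound and with $\theta d^2\le\theta^{1/3}$. We obtain

$$\sum_{j\le d}\chi|\epsilon_j|=O\big((\theta^{1/3}+b^{-4})\min\{1,\chi d\}\big).$$

Now multiply the relations (20), and use $1-(1+\chi)^{-d}\ge\frac12\min\{1,\chi d\}$. The result is

$$\sum_{j\le d}\tau_j=\frac{a_d-a_0}\ell=\big(1+O(\theta^{1/3}+b^{-4})\big)\,2T_*. \tag{22}$$

Return to the original units. By Lemmas 3, 5 and 7, the error exceeds $m_d/2$ at all times before the last $b^6$ steps of stage $d$. At the end of that stage it is at most $\alpha m_d$. From then on, Lemma 4 with $j=d+1$ shows that the error is comparable to $\Delta$, and that $\Delta$ contracts by a factor $1-\eta/5$ per step. In particular $X_t\to M$.

One iteration consists of two steps, so $2T=\sum_j\tau_j+O(b^6)$. Since $T_*\ge\ln n/(4\Lambda)\ge b^{11}/8$, equation (22) gives (4). ∎

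## 5 Conclusion

One extra measurement, of weight $d^{-a}$, makes randomly initialized AltScaledGD on our instance visit $d$ sets of saddles in turn. Each wait is about $1+\ell/\Lambda$ times the previous one. So a RIP constant polynomially small in the rank does not preserve the logarithmic iteration count reported for factorization, and it does not make large learning rates preferable. Within the range of Theorem 1, any guarantee from such a condition that is polynomial in $d$, $\ln n$, $\ln\kappa$ and $\ln(1/\varepsilon)$, and that covers our initialization, must take $\eta=O(\ln^2d/d)$.

**Limitations.** The instance is a worst case in exact arithmetic, with $n^2+1$ measurements and $n$ super-polynomial in $d$. Its rank and condition number grow together, so the result does not say which of the two a general upper bound must pay for. It does not exclude fast convergence for random operators, for RIP constants polynomially small in $\kappa$, or for iterations with injected noise.

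We do not treat ScaledGD, time-varying learning rates, rates outside $[\sqrt\theta,1/(1+\theta d)]$, or initial variances above $1/n$. Our upper bound is for this instance only. Whether a rate near $1/d$ gives fast convergence for every operator with a small RIP constant remains open.
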